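# Approximating a common root of time varying regression functions from below: a series criterion and a triple logarithm

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that the response to a level $x$ at time $n$ has mean $M_n(x)$, and that levels above the root $\theta$ of $M_n$ are harmful. Levels $X_n$ *approximate $\theta$ from below* if, almost surely (a.s.), $X_n\to\theta$ and $X_n\le\theta$ for all large $n$. Anbar [1] achieved this for a fixed regression function by adding a bias to the Robbins–Monro recursion; see also Krasulina [7]. Isogai [6] extended the recursion to time varying functions with slowly moving roots. His mean square estimate works under bounds of the form

$$k_n\le \frac{M_n(x)}{x-\theta}\le K_n\qquad(x\ne\theta),\tag{1.1}$$

where $K_n/k_n$ may be unbounded. His law of the iterated logarithm, and its application to approximation from below, also require the slope at the root to converge.

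We ask whether approximation from below is possible, and how fast, when (1.1) is all that is known. We keep the root fixed, assume that $k_n$ is bounded and $K_n/k_n$ is nondecreasing, and admit all sequential procedures. For normal errors with variance $\sigma^2$ the answer has two parts.

First, one procedure approximates $\theta$ from below for every sequence satisfying (1.1) if and only if

$$\sum_n k_n^3/K_n=\infty .$$

When $K_n$ is bounded, ordinary convergence needs only $\sum k_n^2=\infty$. So there are classes in which the root can be approximated, but not from below.

Second, suppose that the series diverges, with partial sums $V_n$, and that $K_n/k_n\to\infty$. We find the best almost sure bound for the lag $\theta-X_n$, including its constant. If $K_n/k_n$ grows like a power of $V_n$, it is

$$\sigma\sqrt{\frac{3\log\log\log V_n}{V_n}}\,.$$

Every larger multiple of this bound can be attained, and no smaller one can. Our procedures need only moments of order greater than two for the errors.

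The bounds known to us for related problems involve at least the iterated logarithm. Besides [1] and [6], these include Farrell's lower bound for one-sided tests [4], the time-uniform bounds of Pham, Rinaldo and Sarkar [9], and the bounds for the bisection method of Yu, Banerjee and Ritov [14]. The last two do not restrict the levels to one side of the root.

The idea of advancing by a confidence bound divided by a Lipschitz constant comes from safe exploration [12], [13]. Its cost, about $\varepsilon^{-2}$ observations for a step of order $\varepsilon$, is discussed in [8], and Chen [3] proves a related lower bound for monotone bandits. This cost explains the cube above. The triple logarithm has another cause. A close approach to the root shortens the lag by a factor of order $K_n/k_n$, so dangerous approaches are rare. To our knowledge the criterion, the rate and the constant are new.

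Section 2 sets up the procedure and the least favourable functions and proves the lemmas. Section 3 contains the theorems and a comparison with Anbar's recursion.

## 2. Preliminaries and auxiliary results

Let $0<k_n\le K_n$ be known sequences with $\sup_n k_n<\infty$, and put

$$\kappa_n=K_n/k_n,\qquad v_n=k_n^3/K_n,\qquad V_n=v_1+\dots+v_n .$$

Let $\mathcal M$ be the class of sequences $\{M_n\}$ of Borel functions that satisfy (1.1) and $M_n(\theta)=0$ for some real $\theta$ not depending on $n$.

A *procedure* chooses $X_n$ as a measurable function of $Y_1,\dots,Y_{n-1}$ and an auxiliary randomization $U$. It then observes $Y_n=M_n(X_n)+\xi_n$. Put $\mathcal F_n=\sigma(U,Y_1,\dots,Y_n)$.

**Assumption.** With $\sigma>0$ known, the errors satisfy one of the following.

(E1) $E[\xi_n|\mathcal F_{n-1}]=0$, $E[\xi_n^2|\mathcal F_{n-1}]\le\sigma^2$ and $E[|\xi_n|^{2+\tau}|\mathcal F_{n-1}]\le B$ for some constants $\tau,B>0$.

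(E2) $\xi_n$ is $N(0,\sigma^2)$ and independent of $\mathcal F_{n-1}$.

Clearly (E2) implies (E1). For the rate we use the condition

$$\kappa_n\text{ is nondecreasing},\qquad \kappa_n\to\infty,\qquad V_n\to\infty .\tag{2.1}$$

Under (2.1) define $n_1=1$ and

$$n_{i+1}=\min\{n:V_n\ge2\kappa_{n_i}V_{n_i}\},\qquad J_n=\max\{i:n_i\le n\},\qquad \rho_n=\Big(\frac{\log J_n}{V_n}\Big)^{1/2}.\tag{2.2}$$

Since $V_n\ge2^{J_n-1}V_1$, we have $\rho_n\to0$. Dividing $Y_n,k_n,K_n$ by $\sigma$ leaves $J_n$ unchanged, so we take $\sigma=1$ in all constructions and proofs.

### The procedure

Assume (2.1) and (E1) through Lemma 2.4. Fix an integer $m\ge5$ and put

$$\eta=1/m,\qquad A=6(1+\eta)(1-4\eta)^{-3},\qquad \varepsilon_j=(1+\eta)^{-j},$$

$$N_j=\min\{n:V_n\ge\varepsilon_j^{-2}\},\qquad i(j)=J_{N_j},\qquad h_j=\log(i(j)+2).$$

Let $\bar\kappa_n$ be the least integer power of $1+\eta$ that is at least $\kappa_n$. Let $\psi(y)=\max(-\eta,\min(y,\eta))$.

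**Runs and stages.** The procedure consists of runs $l=1,2,\dots$. Run $l$ starts at level $-l$ after time $N_l$; if necessary we wait at that level. It passes through stages $j=l,l+1,\dots$. At a time $n$ in stage $j$ put

$$\mu_n=k_n\varepsilon_j,\qquad r_n=\varepsilon_j/\bar\kappa_n,\qquad Z_n=\psi(-\mu_nY_n)-(1-2\eta)\mu_n^2 .$$

Let $D_l=2l$, and $D_j=\eta\varepsilon_{j-1}$ for $j>l$. Stage $j$ ends as soon as

$$\sum_{n\text{ in stage }j}\mu_n^2r_n\ge(1+\eta)Ah_jD_j .\tag{2.3}$$

The stages of the run with $i(j)=i$ form its *epoch* $i$. A *phase* is a maximal time interval in a stage on which $r_n$ is constant, and this constant is its *reach*. Successive reaches decrease by a factor of at least $1+\eta$. All these time intervals are determined when the run starts. The *final level* of a phase or stage is the level that it hands to the next one.

**Visits.** Each phase is divided into visits, during which the level is held fixed. For a visit at level $x$ in stage $j$, let $L(x)$ be the number of earlier phases of the same epoch whose final level $e$ and reach $r'$ satisfy $x\le e+r'$. Put

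$$q^0=\begin{cases}4m^2\,(h_j+L(x))&\text{for the first visit of a phase},\\ A\eta\,(h_j+L(x))&\text{for the other visits}.\end{cases}$$

The visit *succeeds* at the first time when the sums over the visit satisfy

$$q:=\sum\mu_n^2\ge q^0\qquad\text{and}\qquad\sum Z_n\ge0 .$$

The level is then raised to $x+\eta r$, where $r$ is the current reach. A visit still open at the end of its phase is closed without changing the level.

**Alarms.** Put $\gamma_n=k_n/(1+\sum_{s\le n}k_s^2)$. Then $\sum\gamma_n^2\le1$. Also $\sum\gamma_nk_n=\infty$, because $k_n^2\ge v_n$. A run is abandoned, and the next one is started, as soon as either

(a) the sum of $\gamma_nY_n$ over the run reaches $2$, or

(b) the level exceeds $e_j+\varepsilon_j$, where $e_j$ is the final level of some completed stage $j$ of the run.

In Lemmas 2.1–2.4 a run is continued forever with its alarms ignored, and probabilities are conditional on the past at its start.

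**LEMMA 2.1.** *Stage $j$ starts after time $N_j$. For all large $i$, if $j'\le j$ and $i(j')=i(j)=i$, then*

$$\varepsilon_{j'}\le2\kappa_{n_i}^{1/2}\varepsilon_j .\tag{2.1.1}$$

*For a given run and $n$ in stage $j$,*

$$V_n\le\tfrac12(1+\eta)^5Ah_j\varepsilon_j^{-2}+O(j).\tag{2.1.2}$$

PROOF. In stage $j$ we have

$$\varepsilon_j^3v_n/(1+\eta)\le\mu_n^2r_n\le\varepsilon_j^3v_n .$$

Hence each stage is finite. Since $D_j\ge\eta\varepsilon_j$, stage $j$ increases $V_n$ by at least $6\eta\varepsilon_j^{-2}\ge\varepsilon_{j+1}^{-2}-\varepsilon_j^{-2}$. The first assertion follows by induction.

If $i(j')=i(j)=i$, then $n_i\le N_{j'}\le N_j<n_{i+1}$. As $v_n$ is bounded, for large $i$ we get

$$\varepsilon_j^{-2}\le V_{N_j}<2\kappa_{n_i}V_{N_{j'}}\le4\kappa_{n_i}\varepsilon_{j'}^{-2},$$

which is (2.1.1).

Finally, a stage $s>l$ increases $V_n$ by at most $(1+\eta)^3A\eta h_s\varepsilon_s^{-2}+O(1)$. Since $h_s$ is nondecreasing and $\sum_{s\le j}\varepsilon_s^{-2}\le(1+\eta)^2\varepsilon_j^{-2}/(2\eta)$, we obtain (2.1.2). ∎

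The next lemma obtains exponential bounds from moments by truncation, a familiar device (compare Catoni [2]).

**LEMMA 2.2.** *There is $j_0$ such that, at every time $n$ in a stage $j\ge j_0$, we have $\mu_n\le1$ and*

$$E[e^{-\eta Z_n}|\mathcal F_{n-1}]\le e^{-\eta^2\mu_n^2/2}\qquad\text{if }\theta-X_n\ge\varepsilon_j,\tag{2.2.1}$$

$$E[e^{\lambda Z_n}|\mathcal F_{n-1}]\le e^{-\lambda^2\mu_n^2/2}\qquad\text{if }\lambda>0\text{ and }0\le\theta-X_n\le(1-3\eta-\lambda)r_n.\tag{2.2.2}$$

PROOF. We omit the index $n$ and the conditioning. For $0\le\nu\le1$ let $T_\nu=\psi(\nu\mu^2-\mu\xi)$. Since $|\psi(y)-y|\le\eta^{-1-\tau}|y|^{2+\tau}$,

$$ET_\nu=\nu\mu^2+O(\mu^{2+\tau}),\qquad ET_\nu^2\le\mu^2+\mu^4 .$$

Also $e^y\le1+y+(1+\eta)y^2/2$ for $|y|\le\eta$. Thus, for small $\mu$, uniformly in $\nu$ and $|t|\le1$,

$$\log Ee^{tT_\nu}\le\mu^2(t\nu+t^2/2+\eta|t|).$$

Since $k_n$ is bounded, $\mu$ is small throughout all late stages.

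In (2.2.1) we have $-M(X)\ge\mu$, so $\psi(-\mu Y)\ge T_1$. Take $t=-\eta$. In (2.2.2) we have $-M(X)\le\nu\mu$ with $\nu=1-3\eta-\lambda$, so $\psi(-\mu Y)\le T_\nu$. Take $t=\lambda$. ∎

**LEMMA 2.3.** *If $l\ge\max(j_0,|\theta|)$, the probability that run $l$ ever exceeds $\theta$ is at most $2\sum_{i\ge i(l)}(i+2)^{-1-\eta}$.*

PROOF. During a visit satisfying the condition in (2.2.2), $\exp(\lambda\sum Z_n+\lambda^2q/2)$ is a nonnegative supermartingale. By the maximal inequality, the visit succeeds with conditional probability at most $\exp(-\lambda^2q^0/2)$.

Call a phase of reach $r$ *critical* if it contains a visit with $0\le\theta-x<(1-4\eta)r$. The level can pass $\theta$ only in a critical phase. Consider the $t$-th critical phase of epoch $i$, and condition on the past at the start of its first such visit.

Each earlier critical phase has $e+r'>\theta$. Hence every visit of the present phase with $x\le\theta$ satisfies

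$$h_j+L(x)\ge H:=\log(i+2)+t-1 .$$

If the visit on which we conditioned is the first of its phase, take $\lambda=\eta$. It succeeds with probability at most $e^{-2H}$.

Otherwise the preceding visit was at distance at least $(1-4\eta)r$ from $\theta$, so

$$(m-5)\eta r\le\theta-x<(m-4)\eta r .$$

Passing $\theta$ in this phase then requires $m-4$ consecutive successes. For the $s$-th of them we may take $\lambda=s\eta$. Their joint probability is at most

$$\exp\Big(-\tfrac12A\eta^3H\sum_{s=1}^{m-4}s^2\Big)\le\exp\big(-A(1-4\eta)^3H/6\big)=e^{-(1+\eta)H}.$$

In both cases the probability is at most $(i+2)^{-1-\eta}e^{-(t-1)}$. Sum over $t\ge1$ and $i\ge i(l)$. ∎

**LEMMA 2.4.** *Let $F_j$ be the event that all observations of stage $j$ are taken at levels at most $\theta-\varepsilon_j$, and that the level rises by less than $D_j$ in this stage. There is a summable sequence $\{p_j\}$, not depending on the run or its past, with $P(F_j)\le p_j$.*

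PROOF. It suffices to treat large $j$. Write $i=i(j)$, $\kappa=\kappa_{n_i}$ and $h=h_j$. Constants $C$ depend only on $m$. By Lemma 2.1, the largest reach $w$ of the epoch satisfies

$$w\le2\varepsilon_j\kappa^{-1/2}\le2mD_j\kappa^{-1/2}.\tag{2.4.1}$$

Let the $t$-th visit of the stage have level $x_t$, reach $w_t$, threshold $q_t^0$ and final value $q_t$ of $q$. Put $g_t=(q_t-q_t^0)^+$.

Suppose that $x_t\le\theta-\varepsilon_j$, and let $y\ge0$. If $g_t>y+1$, then $\sum Z_n<0$ at the first time when $q\ge q_t^0+y$. By (2.2.1) and the maximal inequality, this has conditional probability at most $e^{-\eta^2y/2}$. So there is $c_0=c_0(m)>0$ such that $\exp(c_0g_t-1)$ has conditional mean at most $1$. By Jensen's inequality the same holds for $\exp\{(w_t/w)(c_0g_t-1)\}$.

Multiply these variables over the visits with $x_t\le\theta-\varepsilon_j$ and apply Markov's inequality. On $F_j$, outside an event of probability at most $\exp(-h\kappa^{1/4})$, we obtain

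$$\sum_tw_tg_t\le C\Big(\sum_tw_t+h\kappa^{1/4}w\Big).\tag{2.4.2}$$

We next bound the thresholds on $F_j$. Let $\sum'$ run over the visits that are not first in their phases. Their intervals $(x_t-\eta w_t,x_t]$ are disjoint and have total length less than $D_j$. If an earlier phase with final level $e$ and reach $r'$ is counted in $L(x_t)$, the interval lies in $(e,e+r']$. The reaches of the epoch sum to at most $(m+1)w$. Hence

$$\sum\nolimits'\eta w_t\le D_j,\qquad\sum\nolimits'\eta w_tL(x_t)\le(m+1)w .$$

The $s$-th phase of the epoch has reach at most $w(1+\eta)^{1-s}$, and $L\le s-1$ in it. Including the first visits, we therefore have

$$\sum_tw_tq_t^0\le AhD_j+Chw,\qquad\sum_tw_t\le mD_j+Cw .$$

Combining these bounds with (2.3), (2.4.1) and (2.4.2) gives

$$(1+\eta)AhD_j\le\sum_tw_tq_t\le AhD_j\{1+C(h^{-1}+\kappa^{-1/4})\}.$$

This is impossible for large $j$, since $h$ and $\kappa$ tend to infinity. Thus $P(F_j)\le(i+2)^{-\kappa^{1/4}}$. By (2.1.1), at most $C\log(2\kappa_{n_i})$ indices $j$ have $i(j)=i$. As $\kappa_{n_i}\to\infty$, these bounds are summable over $j$. ∎

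### The least favourable functions

For the rest of this section assume (E2), and fix an arbitrary procedure. Condition (2.1) is not needed.

Take integers $0=t_0<t_1<\cdots$, integer powers of two $1\ge d_1\ge d_2\ge\cdots$, and numbers $a_j\ge0$. The times $t_{j-1}<n\le t_j$ form *block* $j$. For $\theta\in[0,1)$, let $u_j(\theta)$ be the least multiple of $d_j$ exceeding $\theta$, and put

$$M_n^\theta(x)=\max\{K_n(x-\theta),\ k_n(x-u_j(\theta))\}\qquad(n\text{ in block }j).\tag{2.4}$$

These functions are increasing and convex. For $x\ge\theta$ the maximum is $K_n(x-\theta)$. For $x<\theta$ both terms are at most $k_n(x-\theta)$. Hence $\{M_n^\theta\}\in\mathcal M$.

Let $E_j$ be the event that

$$X_n\ge u_{j+1}(\theta)\text{ for some }n\text{ in block }j,\qquad\text{or}\qquad X_{t_j}<u_{j+1}(\theta)-d_{j+1}-a_j .$$

The first alternative implies $X_n>\theta$. The second implies $\theta-X_{t_j}>a_j$.

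When studying block $j$, we fix a *history*, meaning a value of $(U,Y_1,\dots,Y_{t_{j-1}})$, and a *cell* $[u-d_j,u)$ on which $u_j(\theta)=u$. Let $P_\theta$ be the law of the continuation through the block under (2.4). Let $Q$ be its law under the regression functions $k_n(x-u)$.

**LEMMA 2.5.** *Suppose that*

$$\sum_jd_{j+1}\Big(\sum_{n\le t_j}K_n^2\Big)^{1/2}<\infty .\tag{2.5.1}$$

*Suppose also that, for every history and cell, the average of $P_\theta(E_j)$ over the cell is at least $\pi_j\ge0$, where $\sum\pi_j=\infty$. Then, for almost every $\theta$, infinitely many $E_j$ occur a.s.*

PROOF. Let $\theta$ be uniform on $[0,1)$, and let $\mathcal G_j$ be generated by $\mathcal F_{t_j}$ and $u_{j+1}(\theta)$. These $\sigma$-fields increase, and $E_j\in\mathcal G_j$.

For two points of one cell of length $d_j$, the functions (2.4) differ by at most $K_nd_j$ when $n\le t_{j-1}$. By Pinsker's inequality, the two laws of the history are within total variation distance

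$$\tfrac12d_j\Big(\sum_{n\le t_{j-1}}K_n^2\Big)^{1/2}.$$

Given the cell, the joint law of $\theta$ and the history is therefore within this distance of the product of its marginals. So the same quantity bounds $ET_j$, where $T_j$ is the distance between the law of $\theta$ given $\mathcal G_{j-1}$ and the uniform law on the cell.

By (2.5.1), $\sum T_j<\infty$ a.s. Since $P(E_j|\mathcal G_{j-1})\ge\pi_j-T_j$, these conditional probabilities have an infinite sum a.s. Lévy's extension of the Borel–Cantelli lemma [5, Corollary 2.3] says that infinitely many $E_j$ then occur a.s. Fubini's theorem finishes the proof. ∎

Write $s=u-\theta$ and $z=u-x$. Then

$$M_n^\theta(x)-k_n(x-u)=[k_nz+K_n(s-z)]^+ .\tag{2.5}$$

Let $\Delta_n(z,s)$ equal (2.5) when $s\le z+d_{j+1}$, and $0$ otherwise. Put

$$I(s)=\tfrac12E_Q\sum_{n\text{ in block }j}\Delta_n(u-X_n,s)^2 .$$

**LEMMA 2.6.** *If $Q(E_j)>0$, then*

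$$P_\theta(E_j)\ge\exp\{-(I(s)+\log2)/Q(E_j)\}.\tag{2.6.1}$$

*The same holds with $P_\theta(E_j)$, $I(s)$ and $Q(E_j)$ replaced by their averages over the cell. Moreover, if $\Delta_n(z,s)\le\Lambda$ for all $s$ in a Borel set $S$, then*

$$\int_S\Delta_n(z,s)^2\,ds\le\Lambda^3/(3K_n).\tag{2.6.2}$$

PROOF. Stop the block when a level at least $u_{j+1}(\theta)$ is chosen, before its response is observed. For given $\theta$, the stopped data determine $E_j$. All their responses are taken at levels below $\theta+d_{j+1}$. By the chain rule, the Kullback–Leibler divergence $\mathrm{KL}(Q\|P_\theta)$ of the stopped laws is at most $I(s)$.

For any event $E$, data processing gives

$$\mathrm{KL}(Q\|P)\ge Q(E)\log(1/P(E))-\log2 .$$

This proves (2.6.1). For the averaged form, apply it to the joint laws of a uniform $\theta$ and the stopped data. Finally, where $\Delta_n$ is positive, it is linear in $s$ with slope $K_n$, which gives (2.6.2). ∎

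## 3. Results

The first two theorems identify the optimal lag as $\sqrt3\,\sigma\rho_n$.

**THEOREM 3.1.** *Assume (2.1) and (E1), and let $c>\sqrt3$. There is a procedure such that, for every member of $\mathcal M$, a.s. the sequence $X_n$ is eventually nondecreasing and*

$$0\le\theta-X_n\le c\sigma\rho_n\qquad\text{for all large }n.\tag{3.1.1}$$

PROOF. We use the procedure of Section 2. Let $l\ge|\theta|$. Suppose that run $l$, continued forever, never exceeds $\theta$ and that no $F_j$ occurs.

In each stage $j$, either a level above $\theta-\varepsilon_j$ is reached or the level rises by at least $D_j$. Since $D_l=2l$ and $D_j\ge\varepsilon_{j-1}-\varepsilon_j$ for $j>l$, induction gives $e_j\ge\theta-\varepsilon_j$. So alarm (b) never sounds.

Also $M_n(X_n)\le0$ throughout the run. Alarm (a) therefore requires the martingale $\sum\gamma_n\xi_n$ to reach $2$. By Kolmogorov's inequality this has probability at most $1/4$.

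By Lemmas 2.3 and 2.4, every run with large $l$ thus has conditional probability at least $1/2$ of never being abandoned. Hence there is a.s. a last run.

In the last run the levels increase to a limit $x_\infty$. The absence of alarm (b) gives

$$x_\infty\le e_j+\varepsilon_j\qquad\text{for all }j\ge l.\tag{3.1.2}$$

If $x_\infty>\theta$, then $\sum\gamma_nM_n(X_n)=\infty$, while $\sum\gamma_n\xi_n$ converges a.s. Alarm (a) would then sound.

Suppose that $x_\infty<\theta$. By Lemma 2.4, a.s. only finitely many $F_j$ occur in each run. So every late stage raises the level by at least $D_j$. For large $j$ we get

$$x_\infty-e_j\ge\sum_{s>j}D_s=(1+\eta)\varepsilon_j,$$

contrary to (3.1.2).

Hence $x_\infty=\theta$ a.s., and $0\le\theta-X_n\le\varepsilon_{j-1}$ in each stage $j>l$. In that stage $h_j\le\log(J_n+2)$, because $n>N_j$. Now (2.1.2) yields

$$\limsup_{n\to\infty}\frac{(\theta-X_n)^2}{\rho_n^2}\le\tfrac12(1+\eta)^7A=\frac{3(1+\eta)^8}{(1-4\eta)^3}.$$

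This is less than $c^2$ when $m$ is large. ∎

**THEOREM 3.2.** *Assume (2.1) and (E2), and let $0<c<\sqrt3$. For every procedure there is a member of $\mathcal M$, consisting of increasing convex functions, under which (3.1.1) has probability zero.*

PROOF. Choose $0<\delta<1/4$ with

$$c^2(1+\delta)<3(1-\delta)(1-2\delta)^2(1-3\delta).\tag{3.2.1}$$

In (2.4) take

$$t_j=n_{\lceil j^{1+\delta}\rceil},\qquad a_j=c\rho_{t_j},$$

and put $\omega_j=a_j/(1-2\delta)$. For large $j$, let $d_j$ be the power of two in $[\omega_j/\delta,\,2\omega_j/\delta)$. For the remaining initial indices put $d_j=1$.

By (2.1) and (2.2),

$$V_{t_{j+1}}\ge(2\kappa_{t_j})^{j^\delta-1}V_{t_j},\qquad\sum_{n\le t_j}K_n^2=\sum_{n\le t_j}\kappa_n^3v_n\le\kappa_{t_j}^3V_{t_j}.$$

Also $d_j^2$ is of order $(\log j)/V_{t_j}$. It follows that $d_j$ eventually decreases, that (2.5.1) holds, and that

$$\kappa_{t_j}d_{j+1}/\omega_j\to0 .\tag{3.2.2}$$

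If infinitely many $E_j$ occur, (3.1.1) fails. By Lemma 2.5, it is enough to bound the cell average of $P_\theta(E_j)$ below by a positive multiple of $1/j$ for large $j$.

Fix a history and a cell, and write $\omega=\omega_j$. We may assume that $d_{j+1}\le\delta\omega$ and that $\kappa_n\ge2$ in the block. Let $F$ be the event that all levels of the block are below $u-\omega$.

*Case 1: $Q(F)\ge\delta$.* For $s\le\delta\omega$ and $z>\omega$, the difference (2.5) vanishes. So $P_\theta(F)=Q(F)$ for these $s$. On $F$ we have

$$X_{t_j}<\theta-(1-\delta)\omega\le\theta-d_{j+1}-a_j,$$

so $E_j$ occurs. The cell average is at least $\delta\cdot\delta\omega/d_j\ge\delta^3/2$.

*Case 2: $Q(F)<\delta$.* For $s\ge(1+\delta)\omega$ we have $u_{j+1}(\theta)\le u-\omega$. Hence $F^c\subset E_j$, and $Q(E_j)>1-\delta$.

Fix $n$ in the block and $z$. If $\Delta_n(z,s)>0$ and $s\ge\omega$, then

$$z\ge\omega/2,\qquad s>(1-\kappa_n^{-1})z,\qquad\Delta_n(z,s)\le k_nz+K_nd_{j+1}.$$

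By (2.6.2) and (3.2.2), uniformly in $n$ and $z$,

$$\int_\omega^{d_j}\frac{\Delta_n(z,s)^2}{s^3}\,ds\le\frac{v_n}3\left(\frac{1+2\kappa_nd_{j+1}/\omega}{1-\kappa_n^{-1}}\right)^3=(1+o(1))\frac{v_n}3 .$$

Let $\varphi$ be the probability density proportional to $s^{-3}$ on $[(1+\delta)\omega,\ \omega/\delta]$. The integral of $s^{-3}$ over this interval is at least $(1-3\delta)/(2\omega^2)$. Therefore

$$\int I(s)\varphi(s)\,ds\le(1+o(1))\frac{\omega^2V_{t_j}}{3(1-3\delta)}\le(1-\delta)\log j$$

for large $j$, by (3.2.1) and $\log J_{t_j}\sim(1+\delta)\log j$.

Inequality (2.6.1) and Jensen's inequality now give

$$\int P_{u-s}(E_j)\,\varphi(s)\,ds\ge\frac1{4j}.$$

Since $d_j\varphi\le16/\delta$, the cell average is at least $\delta/(64j)$. ∎

We turn to the question of existence.

**THEOREM 3.3.** (i) *Assume (E1). If $K_n/k_n$ is nondecreasing and $\sum k_n^3/K_n=\infty$, one procedure approximates the root from below for every member of $\mathcal M$.*

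(ii) *Assume (E2) and $\sum k_n^3/K_n<\infty$. If a procedure satisfies $X_n\to\theta$ in probability for every member of $\mathcal M$, then, for some member, $X_n>\theta$ infinitely often a.s.*

PROOF. (i) Replace $K_n$ by $K_n(1+V_n)$, which enlarges the class. By the Abel–Dini theorem, $\sum v_n/(1+V_n)=\infty$. The new sequences satisfy (2.1), and Theorem 3.1 applies.

(ii) We choose the parameters in (2.4) inductively, with $d_1=1$ and $a_j=d_j/4$. Suppose that $t_1,\dots,t_{j-1}$ and $d_1,\dots,d_j$ have been chosen. Extending block $j$ forever gives a member of $\mathcal M$ for each $\theta$. By consistency and dominated convergence, there is $t_j>t_{j-1}$ such that

$$\int_0^1P(\theta-X_{t_j}>a_j)\,d\theta\le2^{-j}.\tag{3.3.1}$$

Later choices do not affect this probability. Next choose $d_{j+1}$ so small that

$$8d_{j+1}\max_{n\le t_j}\kappa_n\le d_j,\qquad d_{j+1}^2\sum_{n\le t_j}K_n^2\le4^{-j}.$$

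Then (2.5.1) holds.

Fix a history and a cell. If $E_j$ fails, then

$$X_{t_j}-d_{j+1}\le\theta\le X_{t_j}+a_j+d_{j+1}.$$

This interval has length at most $d_j/2$. As $Q$ does not depend on $\theta$, the cell average of $Q(E_j)$ is at least $1/2$.

For $0<s\le d_j$ we have $\Delta_n\le k_nd_j+K_nd_{j+1}\le2k_nd_j$. By (2.6.2), the cell average of $I(s)$ is at most $\frac43\sum_nv_n<\infty$. Lemma 2.6 bounds the cell average of $P_\theta(E_j)$ below by a positive constant.

By Lemma 2.5, infinitely many $E_j$ occur a.s. for almost every $\theta$. By (3.3.1), for almost every $\theta$ the second alternative in $E_j$ occurs only finitely often a.s. So the first occurs infinitely often. ∎

Part (ii) needs no monotonicity. We have not decided whether monotonicity can be removed from part (i).

**COROLLARY 3.4.** *Assume (E2). Let $k_n=n^{-\alpha}$ and $K_n=n^\beta$, where $\alpha\ge0$ and $\alpha+\beta>0$, and put $p=1-3\alpha-\beta$. Approximation from below throughout $\mathcal M$ is possible if and only if $p\ge0$. If $p>0$, the optimal lag, in the sense of Theorems 3.1 and 3.2, is*

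$$\sigma\big(3p\,n^{-p}\log\log\log n\big)^{1/2}.$$

PROOF. Here $v_n=n^{p-1}$, so the first assertion follows from Theorem 3.3.

Whenever (2.1) holds and $\log\kappa_n/\log V_n$ tends to a limit $\chi\in(0,\infty)$, definition (2.2) gives

$$\log V_{n_{i+1}}/\log V_{n_i}\to1+\chi .$$

Then $J_n$ is of order $\log\log V_n$, and $\log J_n\sim\log\log\log V_n$. For $p>0$ this applies with $V_n\sim n^p/p$. ∎

**EXAMPLE.** Let $K_n=1$ and $k_n=n^{-\alpha}$, which describes a response whose sensitivity may fade. The recursion $X_{n+1}=X_n-\gamma_nY_n$ satisfies

$$E[(X_{n+1}-\theta)^2|\mathcal F_{n-1}]\le(1+\gamma_n^2-2\gamma_nk_n)(X_n-\theta)^2+\sigma^2\gamma_n^2 .$$

For $\alpha\le1/2$ we have $\sum\gamma_nk_n=\infty$ and $\sum\gamma_n^2<\infty$. The Robbins–Siegmund theorem [10] shows that $(X_n-\theta)^2$ converges and $\sum\gamma_nk_n(X_n-\theta)^2<\infty$ a.s., so $X_n\to\theta$. Yet, with normal errors and $1/3<\alpha\le1/2$, no procedure converges from below throughout the class.

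Finally we return to the recursion of [1] and [6]. For $k_n=1$ and $K_n=n^\beta$ with $0<\beta<1$, the optimal lag has order $(n^{\beta-1}\log\log\log n)^{1/2}$. No deterministic choice of the bias attains it.

**PROPOSITION 3.5.** *Assume (E2) and $0<\beta<1$. Let*

$$X_{n+1}=X_n-an^{-1}(Y_n+b_n),$$

*where $X_1$, $a>1/2$ and the $b_n$ are nonrandom. Suppose that, for $M_n(x)=n^\beta x$, a.s. $X_n>0$ only finitely often. Then, for $M_n(x)=x$,*

$$\limsup_{n\to\infty}|X_n|\big/(n^{\beta-1}\log n)^{1/2}>0\qquad a.s.$$

PROOF. For $M_n(x)=\alpha_nx$ the process is Gaussian. Put $f_n=-EX_n$. Taking expectations in the recursion, multiplying by $n$ and summing gives

$$a\sum_{n\le N}b_n=Nf_{N+1}+\sum_{n\le N}(a\alpha_n-1)f_n .\tag{3.5.1}$$

The variances satisfy

$$\operatorname{Var}X_{n+1}=(1-a\alpha_n/n)^2\operatorname{Var}X_n+a^2n^{-2}.$$

First let $\alpha_n=n^\beta$. Then $\operatorname{Var}X_n$ is of order $n^{-1-\beta}$. Since $P(X_n>0)\to0$, we have $f_n\ge0$ for large $n$. We claim that, for a sufficiently small $\delta>0$ and all large $N$,

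$$f_n\ge\delta(N^{-1-\beta}\log N)^{1/2}$$

for at least half of the indices in $(N/2,N]$.

Otherwise, for infinitely many $N$, we can select at least $N^{\beta/2}/5$ indices violating this bound and spaced at least $N^{1-\beta/2}$ apart. The correlations between the selected $X_n$ tend to zero uniformly.

By Slepian's inequality [11], the maximum of standardized jointly normal variables with correlations at most $1/2$ is stochastically at least the maximum of $(W_0+W_i)/\sqrt2$, where the $W_i$ are independent $N(0,1)$. So one of the standardized selected variables exceeds $\frac12(\beta\log N)^{1/2}$ with probability tending to one. For small $\delta$ this gives $X_n>0$ for some $n\in(N/2,N]$, contrary to the hypothesis.

The claim and (3.5.1) show that, for some $\delta'>0$ and all large $N$,

$$\sum_{n\le N}b_n\ge\delta'(N^{1+\beta}\log N)^{1/2}.$$

Now let $\alpha_n=1$. Identity (3.5.1) excludes $f_n=o((n^{\beta-1}\log n)^{1/2})$. Since $a>1/2$, we have $\operatorname{Var}X_n=O(1/n)$. The assertion follows along a sufficiently sparse subsequence. ∎
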